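# Biased Compression Without Tracker Memory for Decentralized Optimization Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Compressed Push-Pull method (CPP) compresses its gradient tracker directly, without a reference vector, and is known to converge for unbiased compressors. We ask what happens under biased compression. For Top-$K$ in dimension $p$, we find the exact threshold on every strongly connected network. It is governed by an explicit imbalance $\chi\in[0,1)$: with small parameters, CPP converges linearly if $K/p>\chi/(1+\chi)$, and diverges on a strongly convex quadratic problem if $K/p<\chi/(1+\chi)$. The threshold disappears if each agent descends along the compressed tracker that it transmits instead of the exact tracker that it holds. This variant needs no extra storage and converges linearly for every contractive compressor that returns a nearest point of a codebook. Contractivity alone is insufficient, even with arbitrarily small relative error. The convergence results extend to the broadcast setting.

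## I. Introduction

Consider $n$ agents that communicate over a directed network in order to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. The Push-Pull/$\mathcal{AB}$ method [2], [3] solves (1) by mixing decision variables with a row stochastic matrix and gradient trackers with a column stochastic matrix.

Song, Shi, Pu and Yan [1] introduced a compressed version, CPP, and a broadcast version, B-CPP. Both converge linearly for unbiased compressors. They treat their two messages differently. The decision variable is compressed relative to a stored reference vector, whereas the tracker is compressed directly. A remark in [1] reports that reference vectors for the tracker cost storage and bring little improvement in experiments.

Many practical compressors are biased, including Top-$K$, scaled sign and low-rank truncation. Applying Top-$K$ directly to local gradients can cause divergence [4], and the usual remedies are error buffers [5] and reference vectors [6]. Such memory appears in [7]–[9] for undirected networks and in [10], [11] for directed ones. The closest method is RCPP [11]. It converges linearly for a general class of biased compressors under the Polyak–Łojasiewicz condition, and adds two stored vectors per agent for the tracker. Direct quantization has been studied for scalar consensus [12] and for gradient tracking on weight-balanced networks [13]. The entrywise sector condition of [13] excludes sparsifiers.

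This paper asks: *when can the tracker be compressed with bias and without memory?* Our contributions are as follows.

- We determine the Top-$K$ threshold of unmodified CPP on each network. In particular, Top-1 suffices when the network is balanced, while keeping half of the coordinates is necessary and sufficient for all networks at once.
- We propose message-driven CPP (M-CPP), which changes one term of CPP. It converges linearly with every contractive nearest-point compressor on every strongly connected network, in $O((L/\mu)\log(1/\epsilon))$ iterations for a fixed network and compression level. For these compressors, the two additional vectors of RCPP are therefore unnecessary for linear convergence. We know of no earlier guarantee for a directly sparsified Top-$K$ tracker on directed networks.
- We show that both methods can diverge under a contractive compressor with arbitrarily small error. The standard contractivity assumption therefore cannot yield these results.

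Two classical ideas underlie the analysis. A nearest-point map is a subgradient of a convex function [14], and hence cyclically monotone. Subgradients satisfy Zames–Falb inequalities [15], [16], which were used for optimization algorithms in [17]. Cyclic monotonicity also appears in the study of diffusively coupled networks [18]. Here we use a multiplier of fractional order, chosen to fit the phase of the directed Laplacian.

Section II states the assumptions. Section III proves convergence and Section IV proves divergence. Section V treats broadcasting, and Section VI concludes.

## II. Notation and Assumptions

Local vectors $x_i$ form the rows of $X\in\mathbb R^{n\times p}$, and likewise for other letters. The matrix $\nabla F(X)$ has rows $\nabla f_i(x_i)$. The Euclidean and Frobenius norms are written $\|\cdot\|$.

**Assumption 1.** Each $f_i$ is $L$-smooth, $f^*=\inf f$ is finite, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

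This includes the strongly convex setting of [1].

**Assumption 2.** The matrix $R$ is row stochastic and its graph has a spanning tree. The matrix $C$ is column stochastic and its graph is strongly connected.

Let $r,s$ be the probability vectors with $r^\top R=r^\top$ and $Cs=s$. All $s_i$ are positive. Agent $i$ uses stepsize $\alpha a_i\ge0$, and $A=\operatorname{Diag}(a)$. We assume $r^\top a>0$ and normalize $a$ so that

$$\nu_i=n\,r_ia_is_i$$

is a probability vector.

**Definition 1.** The *imbalance* is

$$\chi=\max_{e\in[-1,1]^n}\;-(s^\top e)(\nu^\top e).$$

**Lemma 1.** We have $0\le\chi\le\frac14\|s-\nu\|_1^2<1$, and $\chi=0$ exactly when $r_ia_i$ is independent of $i$. For any $e_1,\dots,e_n\in\mathbb R^p$,

$$\Big\langle\sum_i s_ie_i,\sum_i\nu_ie_i\Big\rangle\ge-\chi\max_i\|e_i\|^2.\tag{2}$$

*Proof.* The upper bounds follow from $-uv\le(u-v)^2/4$ and $s>0$. If $\nu=s$, then $\chi=0$. Otherwise $s$ and $\nu$ are linearly independent, so some $e$ gives $s^\top e$ and $\nu^\top e$ opposite signs.

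For (2), call the two sums $u$ and $v$. The case $u=v$ is clear. Otherwise let $w$ be the unit vector along $u-v$. The components of $u$ and $v$ orthogonal to $w$ agree, so $\langle u,v\rangle\ge\langle u,w\rangle\langle v,w\rangle$. Apply Definition 1 to the scalars $\langle e_i,w\rangle$. ∎

At iteration $k$, agent $i$ holds a tracker $y_i^k$ and a reference vector $u_i^k$ for $x_i^k$. It transmits compressed versions $\hat y_i^k$ of $y_i^k$ and $\hat z_i^k$ of $z_i^k=x_i^k-u_i^k$. We write $\mathbb E_k$ for expectation conditional on the history before these messages are generated, and put $q_i^k=\mathbb E_k\hat y_i^k$. No independence between agents is needed.

**Assumption 3.** There are constants $\delta,B>0$ and convex functions $\varphi_i:\mathbb R^p\to[0,\infty)$ with $\varphi_i(0)=0$ such that

$$q_i^k\in\partial\varphi_i(y_i^k),\qquad\langle q_i^k,y_i^k\rangle\ge\delta\|y_i^k\|^2,\qquad\mathbb E_k\|\hat y_i^k\|^2\le B\|y_i^k\|^2.$$

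**Assumption 4.** For the fixed parameter $\eta\in(0,1]$, there is $\sigma\in[0,1)$ with $\mathbb E_k\|z_i^k-\eta\hat z_i^k\|^2\le\sigma^2\|z_i^k\|^2$.

Unbiased compressors with bounded relative variance satisfy Assumption 3 with $\varphi_i=\frac12\|\cdot\|^2$, and Assumption 4 for small $\eta$. Contractive compressors satisfy Assumption 4 for every $\eta\in(0,1]$.

**Definition 2.** A *nearest-point compressor with parameter $\delta\in(0,1]$* returns a point of a closed codebook $\mathcal B\subset\mathbb R^p$ nearest to its input, where $\operatorname{dist}(y,\mathcal B)^2\le(1-\delta)\|y\|^2$ for all $y$. Ties are broken by any fixed rule. The compressor is *conic* if $t\mathcal B\subset\mathcal B$ for all $t\ge0$.

Conic examples are Top-$K$ with $\delta=K/p$, scaled sign with $\delta=1/p$, and truncated singular value decomposition. Rounding entries to the nearest signed power of two is a nonconic example.

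**Lemma 2.** A nearest-point compressor satisfies Assumption 3 with constants $\delta/2$ and $4$. If it is conic and $q$ is nearest to $y$, then

$$\langle y,q\rangle=\|q\|^2\ge\delta\|y\|^2,\qquad\langle y,b\rangle\le\|q\|\|b\|\quad(b\in\mathcal B).\tag{3}$$

*Proof.* The function

$$\varphi(y)=\max_{b\in\mathcal B}\{\langle y,b\rangle-\tfrac12\|b\|^2\}=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,\mathcal B)^2$$

is convex, and every nearest point $q$ attains the maximum. Thus $q\in\partial\varphi(y)$ and $\langle q,y\rangle\ge\varphi(y)\ge\frac\delta2\|y\|^2$. Also $\|q\|\le2\|y\|$. For a cone, maximizing along the ray through $q$ gives $\langle y,q\rangle=\|q\|^2=2\varphi(y)$. Maximizing along the ray through $b$ gives the last inequality. ∎

Following a nearest-point compressor by an unbiased one with bounded relative variance leaves $q_i^k$ unchanged, so such compositions are also covered.

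## III. Push-Pull Methods with Biased Compression

CPP [1] starts from $Y^0=\nabla F(X^0)$ and $U^0=0$, and iterates

$$\begin{aligned}
X^{k+1}&=(1-\beta)X^k+\beta R(U^k+\hat Z^k)-\alpha AY^k,\\
Y^{k+1}&=Y^k+\gamma(C-I)\hat Y^k+\nabla F(X^{k+1})-\nabla F(X^k),\\
U^{k+1}&=U^k+\eta\hat Z^k.
\end{aligned}\tag{4}$$

Each agent maintains its row of $RU^k$ from the received messages. We define **M-CPP** by replacing $\alpha AY^k$ with $\alpha A\hat Y^k$ in the first line. Storage and communication are unchanged.

To explain this change, set

$$v_i=\frac{y_i}{ns_i},\qquad m_i=\frac{q_i}{ns_i},\qquad\bar x=\sum_ir_ix_i,\qquad\tilde X=X-\mathbf 1\bar x^\top.$$

Whatever the compressor, the tracked gradient is

$$\bar y^k:=\sum_is_iv_i^k=\frac1n\sum_i\nabla f_i(x_i^k).\tag{5}$$

The descent term moves $\bar x^k$ by $-\alpha d^k$ in conditional expectation, where

$$d^k=\sum_i\nu_iv_i^k\quad\text{for CPP},\qquad d^k=\sum_i\nu_im_i^k\quad\text{for M-CPP}.$$

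Mixing acts only on the messages $m_i$. The unsent parts of the $v_i$ need not agree, and CPP averages them with weights $\nu$ while the gradient averages them with weights $s$. The imbalance measures how far these two averages can oppose each other. M-CPP leaves the unsent parts out of the step.

### A. Convergence Analysis for CPP and M-CPP

As in [1], fix $\alpha',\beta'>0$ and use the scaling

$$\alpha=\alpha'\gamma^3/L,\qquad\beta=\beta'\gamma^2.\tag{6}$$

The letter $c$ denotes positive constants that may change between occurrences. They depend only on $R,C,a,\eta,\sigma,\delta,B,\alpha',\beta'$. "Small $\gamma$" means below a threshold with the same dependence. Neither depends otherwise on $p$, $L$, $\mu$ or the objective functions.

Put $D^k=Y^k$ for CPP and $D^k=Q^k$ for M-CPP. Then

$$\Delta X^k:=X^{k+1}-X^k=\beta(R-I)\tilde X^k-\alpha AD^k+\beta W^k+N^k,\tag{7}$$

where

$$\mathbb E_kN^k=0,\qquad\mathbb E_k\|W^k\|^2\le c\|Z^k\|^2,\qquad\mathbb E_k\|N^k\|^2\le c(\beta^2\|\tilde X^k\|^2+\alpha^2\|Y^k\|^2).\tag{8}$$

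Indeed, take $W^k=R(\hat Z^k-Z^k)$, with $N^k=0$ for CPP and $N^k=\alpha A(Q^k-\hat Y^k)$ for M-CPP. We use the first line of (4) only through (7) and (8).

Progress is measured by

$$\Psi^k=f(\bar x^k)-f^*+L\|\tilde X^k\|^2+L\|Z^k\|^2+\|Y^k\|^2/L.$$

In the lemmas we allow any random initial state satisfying (5) and $\mathbb E\Psi^0<\infty$. For a horizon $T$, define

$$[\![Y]\!]=\Big(\sum_{k=0}^T\mathbb E\|Y^k\|^2\Big)^{1/2},\qquad\Omega=[\![Y]\!]+(\mathbb E\Psi^0/\alpha)^{1/2},$$

and use the same brackets for other sequences. Constants are independent of $T$. Assumptions 1–4 hold throughout this section.

**Lemma 3.** (i) Under (6), for small $\gamma$,

$$L[\![\tilde X]\!]\le c\gamma^{1/2}\Omega,\qquad L[\![Z]\!]\le c\gamma^{3/2}\Omega,\qquad L[\![\Delta X]\!]\le c\gamma^{5/2}\Omega.$$

(ii) Suppose that the compressors are deterministic, $X^0=U^0=0$, and $\beta$ is small. Then, without (6),

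$$\max_{j\le k}\big(\|\Delta X^j\|+\|Z^{j+1}\|+\beta\|\tilde X^{j+1}\|\big)\le c\alpha\max_{j\le k}\|Y^j\|.$$

Of Assumption 3, this lemma needs only the second-moment bound.

*Proof.* See Supplementary Material A. ∎

The usual next step would be to show that the tracking disagreement contracts, but this is false for Top-$K$. The following lemma replaces that step. It says that message disagreement is nearly orthogonal, over time, to every tracker.

**Lemma 4.** There is $\theta\in(0,1)$, depending only on $C$, such that under (6), for small $\gamma$ and all agents $i,j,l$,

$$\Big|\sum_{k=0}^T\mathbb E\langle v_j^k,m_i^k-m_l^k\rangle\Big|\le c\gamma^{\theta/4}\Omega^2.$$

*Proof.* See Supplementary Material B. ∎

We consider three cases.

- **(a)** The method is M-CPP.
- **(b)** The method is CPP and $\chi=0$.
- **(c)** The method is CPP, and each $q_i^k$ is nearest to $y_i^k$ in a common conic codebook with parameter $\delta>\chi/(1+\chi)$.

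**Lemma 5.** In each case, under (6) and for small $\gamma$,

$$\sum_{k=0}^T\mathbb E\langle\bar y^k,d^k\rangle\ge c^{-1}[\![Y]\!]^2-c\gamma^{\theta/8}\Omega^2.\tag{9}$$

*Proof.* For either method,

$$\Big\langle\bar y,\sum_i\nu_im_i\Big\rangle=\sum_js_j\langle v_j,m_j\rangle+\sum_{i,j}\nu_is_j\langle v_j,m_i-m_j\rangle.\tag{10}$$

The first sum is at least $\delta\sum_js_j\|v_j\|^2$, and Lemma 4 controls the time sum of the second. This proves (a).

In case (b), $d=\bar y$. The expected time sum of the left side of (10) is at most $c[\![\bar y]\!][\![Y]\!]$. The lower bound just proved and Young's inequality give (9).

For (c), fix an iteration and let

$$\Gamma=\sum_{i,l}\langle v_i-v_l,m_i-m_l\rangle.$$

Since the codebook is a cone, $m_i$ is nearest to $v_i$. By (3), each summand is a sum of three nonnegative terms:

$$(\|m_i\|-\|m_l\|)^2+\big(\|m_i\|\|m_l\|-\langle v_i,m_l\rangle\big)+\big(\|m_i\|\|m_l\|-\langle v_l,m_i\rangle\big).$$

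Choose $l$ maximizing $\|m_l\|$, call this maximum $\rho$, and set $\varepsilon=\rho\sqrt\Gamma+\Gamma$. If $\rho=0$, then $Y=0$ and (11) below is trivial. Otherwise, for each $i$,

$$0\le\rho^2-\langle v_i,m_l\rangle=\rho(\rho-\|m_i\|)+\big(\rho\|m_i\|-\langle v_i,m_l\rangle\big)\le\varepsilon.$$

We can therefore write $v_i=(\rho-t_i)m_l/\rho+e_i$, with $e_i\perp m_l$ and $0\le\rho t_i\le\varepsilon$. Since $\|v_i\|^2\le\rho^2/\delta$,

$$\|e_i\|^2\le(\delta^{-1}-1)\rho^2+2\varepsilon.$$

Using (2) and $\chi<1$, we obtain

$$\langle\bar y,d\rangle\ge(\rho-s^\top t)(\rho-\nu^\top t)-\chi\max_i\|e_i\|^2\ge\Big(1-\chi\frac{1-\delta}{\delta}\Big)\rho^2-4\varepsilon.\tag{11}$$

The coefficient of $\rho^2$ is positive in case (c), and $c^{-1}\|Y\|\le\rho\le c\|Y\|$. Lemma 4 gives $\sum_k\mathbb E\Gamma^k\le c\gamma^{\theta/4}\Omega^2$. By Cauchy–Schwarz, $\sum_k\mathbb E\varepsilon^k\le c\gamma^{\theta/8}\Omega^2$. Summing (11) proves (9). ∎

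**Theorem 6.** Let Assumptions 1–4 and one of (a)–(c) hold. There are $\gamma_0,c>0$ such that, for $0<\gamma\le\gamma_0$ and parameters (6),

$$\mathbb E\Psi^k\le\frac{c}{\alpha\mu}\Big(1-\frac{\alpha\mu}{c}\Big)^k\mathbb E\Psi^0\qquad(k\ge0).$$

*Proof.* By (5), $\|\bar y^k-\nabla f(\bar x^k)\|\le L\|\tilde X^k\|$. Hence $[\![\nabla f(\bar x)]\!]\le c\Omega$ by Lemma 3. Equation (7) gives

$$\bar x^{k+1}-\bar x^k=-\alpha d^k+(\beta W^k+N^k)^\top r.$$

Apply the smoothness inequality to $f$, take expectations and sum over $k\le T$. The term linear in $N^k$ vanishes, leaving

$$\alpha\sum_{k=0}^T\mathbb E\langle\bar y^k,d^k\rangle\le\mathbb E\Psi^0+\alpha L[\![\tilde X]\!][\![d]\!]+\beta[\![\nabla f(\bar x)]\!][\![W]\!]+\frac L2[\![\Delta X]\!]^2.$$

By (6), (8) and Lemma 3, the last three terms total at most $c\alpha\gamma^{1/2}\Omega^2$. Lemma 5 now yields

$$\Omega^2\le c\,\mathbb E\Psi^0/\alpha+c\gamma^{\theta/8}\Omega^2.$$

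For small $\gamma$, the last term is absorbed by the left side. Assumption 1 and Lemma 3 then give

$$\sum_{k=0}^T\mathbb E\Psi^k\le\frac{c\Omega^2}{\mu}\le\frac c{\alpha\mu}\mathbb E\Psi^0.$$

Let $T\to\infty$, and apply this bound with iteration $j$ as the initial state. The tails $\Sigma_j=\sum_{k\ge j}\mathbb E\Psi^k$ satisfy $\Sigma_j\le c\,\mathbb E\Psi^j/(\alpha\mu)$. Consequently,

$$\Sigma_{j+1}=\Sigma_j-\mathbb E\Psi^j\le(1-\alpha\mu/c)\Sigma_j.$$

The result follows from $\mathbb E\Psi^k\le\Sigma_k$. ∎

**Remark 1.** With $\gamma=\gamma_0$, relative accuracy $\epsilon\le\min\{\mu/L,1/2\}$ takes $O((L/\mu)\log(1/\epsilon))$ iterations. In cases (a) and (b), different agents may use different codebooks. The proof requires $\gamma^{\theta/8}$ to be small, so its value of $\gamma_0$ can be very small. We do not claim better network constants than methods with tracker memory.

## IV. Sharpness of the Conditions

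We first show that the threshold in case (c) cannot be lowered on any network. In this section the compressor for $Z^k$ is deterministic and satisfies Assumption 4. It may be Top-$K$ or the identity. Constants may also depend on the constructed problem.

**Theorem 7.** Let Assumption 2 hold, let the tracker compressor be Top-$K$, and suppose $0<K/p<\chi/(1+\chi)$. There are strongly convex quadratics $f_i$ and $\varepsilon_*>0$ such that CPP, started at $X^0=0$, satisfies

$$\|\bar x^k-x^*\|\ge c^{-1}(1+\alpha/2)^k$$

for all positive parameters with $\gamma\le\frac12$ and $\varepsilon:=\max\{\beta,\alpha/\beta,\alpha/\gamma\}\le\varepsilon_*$.

*Proof.* **The problem.** Let $h$ be the indicator vector of the first $K$ coordinates and $\ell$ that of the others. Let $P_1,P_2$ be the corresponding coordinate projections. Since $K<(p-K)\chi$, we can choose $e\in(-1,1)^n$ with

$$\tau:=-K-(p-K)(s^\top e)(\nu^\top e)>0.$$

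Define

$$b_i=ns_i(h+e_i\ell),\qquad g=\frac1n\sum_ib_i,\qquad x^*=\sum_ir_ia_ib_i=h+(\nu^\top e)\ell.$$

Then $\langle g,x^*\rangle=-\tau$. Choose scalars $\xi_i$ so that $w_i=\xi_ih+ns_ie_i\ell$ satisfies $\langle w_i,x^*\rangle=-\tau$. Averaging these equations gives $\sum_i\xi_i=n$, and therefore $\sum_iw_i=ng$. Set

$$H_i=\frac{w_iw_i^\top}{\tau}+I-\frac{x^*x^{*\top}}{\|x^*\|^2},\qquad f_i(x)=\tfrac12x^\top H_ix+b_i^\top x.$$

Each $H_i$ is positive definite and $H_ix^*=-w_i$. Thus $x^*$ minimizes $f$.

**The slow dynamics.** Put $J_i=-s_iP_1\sum_jH_j-P_2H_i$. Then $J_ix^*=b_i$ and

$$s_iP_1\sum_j\nabla f_j(x)+P_2\nabla f_i(x)=J_i(x^*-x).\tag{12}$$

The matrix $J=\sum_ir_ia_iJ_i$ satisfies $Jx^*=x^*$. It preserves $\operatorname{span}\{h,\ell\}$. Its trace there is negative, because $\langle h,Jh\rangle<0$ and $\langle\ell,J\ell\rangle<0$. On the orthogonal complement it equals $-P_1-(r^\top a)P_2$. Hence $J$ is diagonalizable, its eigenvalue $1$ is simple, and all its other eigenvalues are negative.

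Write $x^*-\bar x^k=t_kx^*+\zeta^k$, with $\zeta^k$ in the sum of the negative eigenspaces. Then $t_0=1$ and $\zeta^0=0$. On that subspace, use the norm $\|\cdot\|_*$ that makes an eigenbasis orthonormal. For small $\alpha$, the map $I+\alpha J$ is nonexpansive there.

**The induction.** Since $|e_i|<1$, there is $\varepsilon_0>0$ such that Top-$K$ equals $P_1$ within distance $\varepsilon_0$ of each $b_i$. We claim that

$$t_0\le\dots\le t_k,\qquad\|y_i^j-t_jb_i\|\le\varepsilon_0t_j\quad\text{for all }i\text{ and }j\le k.\tag{13}$$

This holds for $k=0$. Suppose it holds for $k$. Then $\hat y_i^j=P_1y_i^j$ for $j\le k$, and Lemma 3(ii) gives

$$\|\Delta X^j\|+\|Z^{j+1}\|+\beta\|\tilde X^{j+1}\|\le c\alpha t_j\qquad(j\le k).$$

The last $p-K$ tracker coordinates have never been sent, so $P_2y_i^j=P_2\nabla f_i(x_i^j)$ for $j\le k+1$. The first $K$ coordinates are mixed by $(1-\gamma)I+\gamma C$. Their disagreement $(I-s\mathbf1^\top)Y^jP_1$ starts at zero. By (14) in the supplement, its norm is at most $c\gamma^{-1}\max_{j'<j}\|\Delta X^{j'}\|$. Together with (5) and (12), this gives

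$$\|y_i^j-J_i(x^*-\bar x^j)\|\le c\varepsilon t_{\min\{j,k\}}\qquad(j\le k+1).$$

Consequently, for $j\le k$,

$$\|x^*-\bar x^{j+1}-(I+\alpha J)(x^*-\bar x^j)\|\le c\alpha\varepsilon t_j+c\beta\|Z^j\|\le c\alpha\varepsilon t_j.$$

For small $\varepsilon$, the two components of this inequality yield

$$t_{j+1}\ge(1+\alpha/2)t_j,\qquad\|\zeta^{j+1}\|_*\le\|\zeta^j\|_*+c\varepsilon(t_{j+1}-t_j).$$

Summation gives $\|\zeta^{k+1}\|_*\le c\varepsilon t_{k+1}$, and hence $\|y_i^{k+1}-t_{k+1}b_i\|\le c\varepsilon t_{k+1}$. All constants are independent of $k$, so (13) holds for $k+1$ when $\varepsilon_*$ is small enough. The growth of $t_k$ proves the theorem. ∎

**Corollary 8.** Use Top-$K$ for both messages of CPP, with parameters (6) and sufficiently small $\gamma$. If $K/p>\chi/(1+\chi)$, CPP converges linearly on every problem satisfying Assumption 1. If $K/p<\chi/(1+\chi)$, it diverges on a fixed strongly convex quadratic problem. It converges for all such problems, networks and stepsize profiles if and only if $K\ge p/2$.

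*Proof.* The first two claims follow from Theorems 6 and 7. Since $\chi<1$, the condition $K\ge p/2$ always suffices. Conversely, take $C$ doubly stochastic and let only agent 1, a root of $R$, use a positive stepsize. Then $s$ is uniform and $\nu$ is concentrated at agent 1. For $n\ge3$,

$$\chi=\max_{0\le t\le1}\frac{t(n-1-t)}n=1-\frac2n.$$

The resulting threshold $(n-2)/(2n-2)$ tends to $1/2$. ∎

Next we show that the subgradient condition cannot be replaced by a bound on the compression error.

**Theorem 9.** Let $\pi/n<\psi<\pi/2$. Let $R=C=(I+O)/2$, where $O$ is the cyclic shift, and use equal stepsizes. There are a tracker compressor on $\mathbb R^2$ with relative error $\sin\psi$ and quadratics with Hessian $I$ for which both CPP and M-CPP have unbounded iterates, for all small $\gamma$ under (6).

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and set $\hat y=(\cos\psi)e^{\mathrm i\psi}y$. Then $|\hat y-y|=|y|\sin\psi$. The normal matrix $(\cos\psi)e^{\mathrm i\psi}(C-I)$ has an eigenvalue with real part

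$$\cos\psi\,\sin(\pi/n)\sin(\psi-\pi/n)>0.$$

Let $\omega$ be the largest real part, and let $P$ project orthogonally onto the corresponding eigenspaces. The remaining real parts are at most some $\omega'\in[0,\omega)$.

Take $f_i(x)=\frac12\|x\|^2+\langle b_i,x\rangle$, where $b=Pb\ne0$, and start at $X^0=0$. Put $t_k=\|PY^k\|$. Suppose $t_0\le\dots\le t_k$ and $\|(I-P)Y^j\|\le t_j$ for $j\le k$. Lemma 3(ii) gives $\|\Delta X^k\|\le c\alpha t_k$, so

$$t_{k+1}\ge(1+\gamma\omega-c\alpha)t_k,\qquad\|(I-P)Y^{k+1}\|\le(1+\gamma\omega'+c\gamma^2+c\alpha)t_k.$$

For small $\gamma$, the induction continues and $t_k$ grows geometrically. If $X^k$ were bounded, Assumption 4 would make $Z^k$ bounded, and (7) would then make $Y^k$ bounded. This is a contradiction. ∎

The angle $\pi/n$ is also the one beyond which a rotation ceases to be $n$-cyclically monotone, an example due to Asplund [19].

## V. A Broadcast-like Method with Biased Compression

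In B-CPP, an agent $i_k$ is chosen uniformly and independently of the past, and only this agent transmits. Let $\hat Y^k$ and $\hat Z^k$ vanish outside row $i_k$, and let that row be $n$ times the respective compressed message. The matrix form of B-CPP in [1] consists of the last two lines of (4) and

$$X^{k+1}=X^k+\beta\Theta^k(RU^k-X^k)+\beta R\hat Z^k-\alpha A^kY^k.$$

Here $\Theta^k$ is diagonal. Its $j$th entry is $n/|\{i:R_{ji}>0\}|$ when $R_{ji_k}>0$, and zero otherwise, so $\mathbb E_k\Theta^k=I$. The diagonal matrix $\alpha A^k$ contains the stepsizes of $i_k$ and of the agents that it wakes.

Define $a$, $\nu$ and $\chi$ from the mean $A=\mathbb E_kA^k$. The message-driven version replaces $A^kY^k$ by $A\hat Y^k$, so only the transmitting agent takes a descent step.

**Theorem 10.** Let Assumptions 1 and 2 hold. Suppose that the underlying compressors satisfy Assumption 3, and Assumption 4 with $n\eta$ in place of $\eta$. Then the conclusion of Theorem 6 holds for message-driven B-CPP. It also holds for B-CPP itself under the conditions on the imbalance and compressor in (b) or (c).

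*Proof.* Random selection and multiplication by $n$ leave $q_i^k$ unchanged and replace $B$ by $nB$. Assumption 4 holds for the rows of $\hat Z^k$ with $\sigma^2$ replaced by $1-(1-\sigma^2)/n$. Since $RU-X=(R-I)\tilde X-RZ$, equations (7) and (8) hold with

$$W^k=R\hat Z^k-\Theta^kRZ^k,\qquad N^k=\beta(\Theta^k-I)(R-I)\tilde X^k-\alpha(A^k-A)Y^k.$$

For the message-driven version, replace the last term by $-\alpha A(\hat Y^k-Q^k)$. The analysis of Section III now applies unchanged. ∎

## VI. Conclusions

A directly compressed tracker tolerates the bias of any contractive nearest-point compressor, provided that the agents descend along their messages. If they descend along their exact trackers, the critical Top-$K$ fraction is $\chi/(1+\chi)$. We have not settled the case of equality, reducible matrices $C$, or the largest admissible $\gamma$.

## Supplementary Material

### A. Proof of Lemma 3

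Put $\Pi=I-\mathbf1r^\top$, $R_\beta=(1-\beta)I+\beta R$ and $C_\gamma=(1-\gamma)I+\gamma C$. On the range of $\Pi$, the matrix $R_{1/2}$ has spectral radius below one, so it contracts in some norm. Since $R_\beta=(1-2\beta)I+2\beta R_{1/2}$, and similarly for $C$, we have for $\beta,\gamma\le\frac12$

$$\|R_\beta^j\Pi\|\le c(1-\beta/c)^j,\qquad\|C_\gamma^j(I-s\mathbf1^\top)\|\le c(1-\gamma/c)^j.\tag{14}$$

The errors obey

$$Z^{k+1}=Z^k-\eta\hat Z^k+\Delta X^k,\qquad\tilde X^{k+1}=R_\beta\tilde X^k+\Pi(\beta W^k-\alpha AD^k+N^k).$$

Let $\varrho^2=\mathbb E(\|\tilde X^0\|^2+\|Z^0\|^2)$. Apply Assumption 4 and Minkowski's inequality to the first recursion. For the second, use (14), Young's convolution inequality and the orthogonality of the $N^k$. This gives

$$[\![Z]\!]\le c(\varrho+[\![\Delta X]\!]),\qquad[\![\tilde X]\!]\le c\Big(\frac{\varrho+[\![N]\!]}{\sqrt\beta}+[\![Z]\!]+\frac\alpha\beta[\![Y]\!]\Big).$$

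By (8), $[\![N]\!]\le c(\beta[\![\tilde X]\!]+\alpha[\![Y]\!])$. For small $\beta$, the term $[\![N]\!]$ can therefore be dropped after enlarging $c$. Equation (7) now yields

$$[\![\Delta X]\!]\le c(\beta[\![\tilde X]\!]+\beta[\![Z]\!]+\alpha[\![Y]\!])\le c(\sqrt\beta\,\varrho+\beta[\![\Delta X]\!]+\alpha[\![Y]\!]).$$

Absorb the middle term and use $L\varrho\le\sqrt{\alpha L}\,\Omega\le c\gamma^{3/2}\Omega$. This proves the bound on $\Delta X$, and substitution proves the other two bounds in (i).

For (ii), $\varrho=0$ and $N^k=0$. The same inequalities hold with maxima in place of brackets, taken over $j\le k$ for $\Delta X^j,Y^j$ and over $j\le k+1$ for $Z^j,\tilde X^j$. The same absorption proves the claim. ∎

### B. Proof of Lemma 4

Let $S=n\operatorname{Diag}(s)$ and $\Lambda=I-S^{-1}CS$. For complex $n\times p$ matrices, put $\langle M,M'\rangle_s=\sum_is_im_i^*m_i'$ and $M^\circ=M-\mathbf1s^\top M$. The matrix $S^{-1}CS$ is irreducible and row stochastic with stationary vector $s$. It is nonexpansive in $\|\cdot\|_s$ by Jensen's inequality. Thus, for some $\lambda\in(0,1]$ depending only on $C$,

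$$\operatorname{Re}\langle M,\Lambda M\rangle_s=\frac12\sum_{i,l}C_{il}s_l\|m_i-m_l\|^2\ge\lambda\|M^\circ\|_s^2,\qquad|\langle M,\Lambda M\rangle_s|\le2\|M^\circ\|_s^2.\tag{15}$$

**The filters.** Set $\theta=\lambda/8$ and

$$\mathsf E(z)=\frac\gamma{1-(1-\gamma)z},\qquad\mathsf G(z)=\mathsf E(z)^\theta=\sum_{j\ge0}g_jz^j.$$

The same symbols denote the corresponding causal convolutions, with $z$ acting as a delay. We have

$$g_0=\gamma^\theta,\qquad\frac{g_{j+1}}{g_j}=(1-\gamma)\frac{j+\theta}{j+1},\qquad\sum_jg_j=1.$$

In particular, the $g_j$ are positive and decreasing, and $\sum_jg_j^2\le\gamma^\theta$.

On $|z|=1$, we have $|\mathsf E|\le1$ and $\operatorname{Re}\mathsf E>0$. Hence $|\mathsf G|\ge|\mathsf E|^2$ and $|\arg\mathsf G|\le\lambda/4$. By (15),

$$\operatorname{Re}\big[\mathsf G(z)\langle M,\Lambda M\rangle_s\big]\ge\frac\lambda2|\mathsf E(z)|^2\|M^\circ\|_s^2.\tag{16}$$

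Also $|1-z|\le2|1-(1-\gamma)z|$ on the circle, so

$$|(1-z)\mathsf G(z)|\le4\gamma^\theta.\tag{17}$$

**Filtered message disagreement.** Fix a sample path. Let $V^k=S^{-1}Y^k$ and $M^k=S^{-1}Q^k$ for $0\le k\le T$, and set both to zero otherwise. Write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the $s$-weighted inner product and norm over $0\le k\le T$. The norm over all integers is $\|\cdot\|_{\mathbb Z}$. Define $\Xi^k$, for $k\le T$, by

$$V^k-V^{k-1}=\gamma(\Xi^k-\Lambda M^k).\tag{18}$$

The convex function $\Phi(V)=\sum_i\varphi_i(ns_iv_i)/(n^2s_i)$ has subgradient $M^k$ at $V^k$ with respect to $\langle\cdot,\cdot\rangle_s$. Since $\Phi\ge0=\Phi(0)$, every lag $j\ge1$ satisfies

$$\sum_{k=0}^T\langle M^k,V^k-V^{k-j}\rangle_s\ge\sum_{k=0}^T\big(\Phi(V^k)-\Phi(V^{k-j})\big)\ge0.$$

Moreover,

$$(1-z)\mathsf G(z)=\sum_{j\ge1}(g_{j-1}-g_j)(1-z^j),$$

and the coefficients are nonnegative. We obtain the Zames–Falb inequality $\langle M,(1-z)\mathsf GV\rangle_T\ge0$. By (18), Parseval's identity and (16),

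$$\frac\lambda2\|\mathsf EM^\circ\|_{\mathbb Z}^2\le\langle M,\mathsf G\Lambda M\rangle_T\le\|M\|_T\|\mathsf G\Xi\|_T.\tag{19}$$

Parseval's identity applies to the middle term because $M$ vanishes outside $[0,T]$.

**Correlation with a tracker.** The identity $1-\mathsf E=(1-\gamma)\mathsf E(1-z)/\gamma$ shows that

$$V-\mathsf EV=(1-\gamma)\mathsf E(\Xi-\Lambda M^\circ)\quad\text{on }[0,T].$$

The causal filter $\mathsf E^{1-\theta}$ has nonnegative coefficients with sum one, so $\|\mathsf E\Xi\|_T\le\|\mathsf G\Xi\|_T$. Consequently,

$$\|V-\mathsf EV\|_T\le\|\mathsf G\Xi\|_T+2\|\mathsf EM^\circ\|_{\mathbb Z}.$$

Now split $v_j=\mathsf Ev_j+(v_j-\mathsf Ev_j)$. By Parseval and Cauchy–Schwarz, the first part has correlation at most $c\|V\|_T\|\mathsf EM^\circ\|_{\mathbb Z}$ with $m_i-m_l$. The second has correlation at most $c\|V-\mathsf EV\|_T\|M\|_T$. Assumption 3 gives $\|M\|_T\le c\|V\|_T$, so (19) implies

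$$\Big|\sum_{k=0}^T\langle v_j^k,m_i^k-m_l^k\rangle\Big|\le c\|V\|_T^{3/2}\|\mathsf G\Xi\|_T^{1/2}+c\|V\|_T\|\mathsf G\Xi\|_T.\tag{20}$$

**The input.** By (4), $\Xi^0=\Lambda M^0+V^0/\gamma$, and for $1\le k\le T$,

$$\Xi^k=\Lambda(M^k-M^{k-1})-\Lambda S^{-1}(\hat Y^{k-1}-Q^{k-1})+\gamma^{-1}S^{-1}\big(\nabla F(X^k)-\nabla F(X^{k-1})\big).$$

We bound the contribution of each term to $[\![\mathsf G\Xi]\!]$.

- The differences of $M$, including $\Lambda M^0$, contribute at most $c\gamma^\theta[\![Y]\!]$ by (17).
- The compression noises are martingale differences. They contribute at most $c(\sum_jg_j^2)^{1/2}[\![Y]\!]\le c\gamma^{\theta/2}[\![Y]\!]$.
- The gradient differences contribute at most $c\gamma^{-1}L[\![\Delta X]\!]\le c\gamma^{3/2}\Omega$ by Lemma 3.
- The initial term $V^0/\gamma$ contributes at most $c\gamma^{-1}\sqrt{\alpha L}\,\Omega\le c\gamma^{1/2}\Omega$.

Thus $[\![\mathsf G\Xi]\!]\le c\gamma^{\theta/2}\Omega$. Taking expectations in (20) and applying Hölder's inequality gives the bound $c\gamma^{\theta/4}\Omega^2$. ∎
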